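# The Minimax Tracking Error with One Inexact Proximal Step: A Dimension-free $\kappa^{3/4}$ Law for a Fixed Smooth Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely the minimizers of a time-varying composite function can be tracked when the proximal operator of the current nonsmooth term is called once per time step. The smooth term is strongly convex with condition number $\kappa$, is known to the algorithm, and changes only through a linear term. The minimizer moves by at most $\sigma$ per step. With exact oracles, the smallest time-averaged error that can be guaranteed in all dimensions is $(0.4029\ldots+o(1))\,\kappa^{3/4}\sigma$ as $\kappa\to\infty$, whereas the online proximal-gradient method has worst-case error of order $\kappa\sigma$. With proximal precision $\epsilon\le(\kappa^{3/2}-1)\sigma$, gradient offsets of size $\gamma$, strong convexity constant $\mu$, and $\kappa\ge4$, the order is $\kappa^{3/4}\sqrt{\sigma(\sigma+\epsilon)}+\gamma/\mu$. The lower bound holds for randomized algorithms, in a large finite dimension, with projections onto compact sets. A damped Peaceman–Rachford iteration matches it, and when $\epsilon=0$ the match is exact for every $\kappa$. If the known smooth term may change arbitrarily, the minimax error with exact oracles is $(\kappa-1)\sigma/4$.

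## I. Introduction and Problem Formulation

Consider the sequence of problems
$$\min_{x\in\mathbb R^n}\ f_k(x):=g_k(x)+h_k(x),\qquad k=0,1,2,\dots\tag{1}$$
Here $g_k$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $\kappa:=L/\mu>1$, and $h_k$ is proper, lower semicontinuous and convex. Let $x_k^*$ be the minimizer, and suppose that it moves by at most $\sigma>0$ per step.

Ajalloeian, Simonetto and Dall'Anese [1], extending Dixit et al. [2], analyzed the method that takes one inexact proximal-gradient step per time instant. With gradient errors of size $\gamma$, proximal precision $\epsilon$ and step size $2/(L+\mu)$, their Theorem 2 gives
$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le\frac{\kappa-1}{2}\,\sigma+\frac{\kappa+1}{2}\,\epsilon+\frac{\gamma}{\mu}.\tag{2}$$

In several of their applications, the proximal operator is so expensive that even one evaluation cannot be completed within a sampling interval. This suggests treating the proximal call as the only scarce resource. How far can (2) be improved if all work on the smooth term is free? We mainly study the case $g_k=g+\langle b_k,\cdot\rangle$ with a fixed function $g$, which covers the following examples.

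*Example 1: Moving constraints.* A network is operated with a fixed cost $g$, and $h_k$ is the indicator function of a feasible set that changes with loads or link capacities.

*Example 2: Streaming regression.* The cost is $g_k(x)=\frac12\|Bx-d_k\|^2$, with a fixed matrix $B$ of full column rank and a data stream $d_k$. The regularizer $h_k$ changes over time.

The closest lower bounds that we know are those of Madden, Becker and Dall'Anese [3]. They showed that the drift term in (2) is tight for online gradient descent on a translating quadratic, which belongs to the class above. They also proved a lower bound of order $\sqrt\kappa\,\sigma$ for gradient-span methods, and attained that order with a method that keeps querying an outdated problem. Their lower bound rests on limited access to the smooth term. Here, by contrast, that term is known, and, as in [1], only the current $h_k$ can be called.

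Splitting methods for time-varying problems were analyzed in [4], [5]. Acceleration without strong convexity, for a fixed nonsmooth term, was studied in [6]. For static problems, the Peaceman–Rachford method [7] has a tight linear rate $1-\Theta(\kappa^{-1/2})$ at the step size $1/\sqrt{\mu L}$ [8].

These results suggest an answer of order $\sqrt\kappa$ or $\kappa$. The dimension-free answer is neither. In particular:

- We prove upper and lower bounds of order $\kappa^{3/4}\sigma$ on the averaged error with exact oracles. With errors, the two bounds coincide if $\epsilon=0$, or if the errors satisfy an explicit size condition (Theorems 1–3).
- For $\kappa\ge4$ and $\epsilon\le(\sqrt\kappa-1)\sigma$, the optimal order is attained by feasible iterates in the pointwise sense of (2). For quadratic $g$, one gradient per step suffices (Theorem 4).
- For arbitrary $g_k$ and exact oracles, complete knowledge of $g_k$ improves (2) by a factor of exactly two (Theorem 5).

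The lower bound uses two classical devices: a chain that discloses new directions one step at a time [9], and random directions to handle randomized algorithms [10]. The new ingredient is a pair of chains with different decay rates, one in each extreme eigenspace of the Hessian. A small hidden displacement in the stiff directions lets the oracle conceal a much larger one in the flat directions.

## II. Online Inexact Algorithm

We use the error models of [1].

*Gradient error.* At time $k$, the algorithm is given the entire map $\tilde\nabla g_k(\cdot)=\nabla g_k(\cdot)+e_k$, where the offset $e_k$ is unknown.

*Error in the proximal step.* Following [1], [11], we write $z\approx_\epsilon\mathrm{prox}_{\lambda h}(y)$ if
$$h(z)+\frac{\|z-y\|^2}{2\lambda}\le\min_x\Big\{h(x)+\frac{\|x-y\|^2}{2\lambda}\Big\}+\frac{\epsilon^2}{2\lambda}.\tag{3}$$
If $h$ is the indicator of $\mathcal X$, this means that $z\in\mathcal X$ and $\|z-y\|^2\le\mathrm{dist}(y,\mathcal X)^2+\epsilon^2$, whatever $\lambda$ is.

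*Admissible algorithms.* At time $k\ge1$, an algorithm receives $\tilde\nabla g_k$ and chooses any $y_k\in\mathbb R^n$ and $\lambda_k>0$. It receives one point $z_k\approx_{\epsilon_k}\mathrm{prox}_{\lambda_kh_k}(y_k)$ and outputs any $x_k\in\mathbb R^n$. Its choices are measurable functions of the problem constants, the data received so far, and a random seed. It has no other access to $h_k$.

The upper bound is obtained with the following method.

---

**Damped online Peaceman–Rachford algorithm**

Choose $x_0$, an inverse step size $\tau>0$ and a damping $\delta\in[0,\tau]$. Set $\beta=\tau-\delta$. For $k\ge1$:

**[S1]** Take an inexact proximal-gradient step:
$$y_k=x_{k-1}-\tau^{-1}\tilde\nabla g_k(x_{k-1}),\qquad z_k\approx_{\epsilon_k}\mathrm{prox}_{h_k/\tau}(y_k).\tag{4a}$$

**[S2]** Let $x_k$ be the unique solution of
$$\beta x_k+\tilde\nabla g_k(x_k)=\beta z_k-\tau(y_k-z_k).\tag{4b}$$

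---

Step [S1] is the step of [1], and [S2] involves only the smooth term. For a quadratic with Hessian $H$, [S2] reads
$$x_k=x_{k-1}+(\tau+\beta)(\beta I+H)^{-1}(z_k-x_{k-1}).$$
For $\delta=0$, (4) is the Peaceman–Rachford method; see [12] for related static variants. The point $z_k$ always lies in $\mathrm{dom}\,h_k$, while $x_k$ need not.

## III. Performance Analysis

**Assumption 1.** Each $g_k:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Each $h_k$ is proper, lower semicontinuous and convex.

**Assumption 2.** For all $k\ge1$, $\sigma_k:=\|x_k^*-x_{k-1}^*\|\le\sigma$, $\|e_k\|\le\gamma$ and $\epsilon_k\le\epsilon$.

**Assumption 3.** There are a fixed function $g$ and vectors $b_k$ such that $g_k=g+\langle b_k,\cdot\rangle$, up to additive constants.

The *dimension-free minimax error* is
$$\mathcal E:=\inf_{\text{algorithms}}\ \sup_{n,\ \text{instances}}\ \mathbb E\Big[\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\|x_j-x_j^*\|\Big],$$
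where an instance consists of functions and oracles that satisfy Assumptions 1–3.

Put $\mu_1=\mu$ and $\mu_2=L$. Call a triple of positive numbers $(\tau,\delta,c)$ *admissible* if $\delta<2\tau$ and $\delta+c<2\mu$. Call it *regular* if, in addition, $\delta\le\mu\le\tau\le L$. Define
$$w_i:=\frac{(\tau-\mu_i)^2}{2\tau-\delta},\qquad G:=\max_{i=1,2}\Big\{w_i+\frac{w_i^2}{2\mu_i-\delta-c}\Big\},\qquad F:=\frac1c\Big(G\sigma^2+\frac{(\tau\epsilon+\gamma)^2}{\delta}\Big).\tag{5}$$
Let $\Lambda_0$ and $\Lambda$ be the infima of $\sqrt F$ over admissible and regular triples, respectively.

The following lemma absorbs both errors into one inequality.

**Lemma 1.** *Let Assumption 1 hold, and let $z_k\approx_{\epsilon_k}\mathrm{prox}_{h_k/\tau}(y_k)$ for some $y_k$. Put*
$$Z_k=z_k-x_k^*,\qquad S_k=\tau(y_k-z_k)+\tilde\nabla g_k(x_k^*),\qquad\omega_k=\tau\epsilon_k+\|e_k\|.$$
*Then, for $0<\delta\le\tau$,*
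$$-2\langle S_k,Z_k\rangle\le\delta\|Z_k\|^2+\omega_k^2/\delta.\tag{6}$$
*If $\omega_k=0$, then $\langle S_k,Z_k\rangle\ge0$.*

*Proof.* See Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $(\tau,\delta,c)$ be regular. Then algorithm (4) satisfies*
$$\sum_{j=1}^k\|x_j-x_j^*\|^2\le\frac1c\Big(\frac{(\beta+L)^2}{\tau+\beta}\|x_0-x_0^*\|^2+G\sum_{j=1}^k\sigma_j^2+\frac1\delta\sum_{j=1}^k\omega_j^2\Big).\tag{7}$$
*In particular, $\mathcal E\le\Lambda$.*

*Proof.* See Appendix B.

The main result is a converse to Theorem 1.

**Theorem 2.** *For every $\ell<\Lambda_0$, there are a finite dimension $n$ and a random instance satisfying Assumptions 1–3, chosen independently of the algorithm, on which every admissible algorithm has*
$$\liminf_{k\to\infty}\frac1k\sum_{j=1}^k\|x_j-x_j^*\|\ge\ell\qquad\text{almost surely}.$$
*In this instance, $g$ is quadratic and the $h_k$ are indicators of uniformly bounded compact convex sets. If $\gamma=0$, then $g_k=g$ for all $k$. In particular, $\mathcal E\ge\Lambda_0$.*

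*Proof.* See Appendix C.

To evaluate the two bounds, define
$$M:=\kappa^{3/4}\sqrt{\sigma(\sigma+\epsilon)},\qquad\tau_*:=\mu\,\kappa^{3/4}\sqrt{\sigma/(\sigma+\epsilon)}.$$

**Theorem 3.** *The minimax error has the following properties.*

*(i) If $\epsilon=0$, or if $\Lambda\le(\kappa^2-1)\sigma/(4\sqrt\kappa)$, then $\mathcal E=\Lambda=\Lambda_0$.*

*(ii) If $\kappa\ge4$ and $\sigma+\epsilon\le\kappa^{3/2}\sigma$, then*
$$\max\{M/9,\ \gamma/\mu\}\le\Lambda_0\le\mathcal E\le\Lambda\le2M+\gamma/\mu.$$

*(iii) If $\epsilon=\gamma=0$, then, as $\kappa\to\infty$,*
$$\mathcal E=\Big(\frac{3^{3/4}}{4\sqrt2}+o(1)\Big)\kappa^{3/4}\sigma.$$

*Proof.* See Appendix D.

By (ii), the second condition in (i) holds for large $\kappa$ whenever $\epsilon+\gamma/\mu=o(\kappa^{3/2}\sigma)$. With exact oracles, the step size that gives (iii) has order $\kappa^{1/4}/L$. This is the geometric mean of the proximal-gradient step $1/L$ and the static Peaceman–Rachford step $1/\sqrt{\mu L}$.

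Part (ii) also bears on the suggestion in [1] to lengthen the sampling interval $\Delta$ in exchange for a more precise proximal step. Suppose that $\sigma\propto\Delta$ and $\epsilon\propto\Delta^{-p}$. The additive bound (2) favors making $\epsilon$ comparable to $\sigma$, for every $p>0$. By contrast, $M$ is increasing in $\Delta$ when $p\le1$. Within the range of (ii), a longer interval can therefore improve the order of the minimax error only if $p>1$.

The next result gives pointwise bounds for feasible points. It also covers a momentum scheme of the type in [13], which has the same oracle budget as [1]. With $\theta=(\tau-\mu)/(L-\mu)$ and $z_0=x_0$, the scheme is
$$\begin{aligned}u_k&=(1-\theta)x_{k-1}+\theta z_{k-1},\\ y_k&=z_{k-1}-\tau^{-1}\big[\tilde\nabla g_k(u_k)+\mu(z_{k-1}-u_k)\big],\\ z_k&\approx_{\epsilon_k}\mathrm{prox}_{h_k/\tau}(y_k),\qquad x_k=(1-\theta)x_{k-1}+\theta z_k.\end{aligned}\tag{8}$$
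The idea of accelerating only partially in the presence of errors appears, for static problems, in [14].

**Theorem 4.** *Let Assumptions 1–3 hold, with $\kappa\ge4$ and $\sigma+\epsilon\le\sqrt\kappa\,\sigma$. Set $\tau=\tau_*$.*

*(i) Algorithm (4) with $\delta=\mu$ satisfies $\limsup_k\|z_k-x_k^*\|\le4(M+\gamma/\mu)$.*

*(ii) If $g$ is quadratic, algorithm (8) satisfies $\limsup_k\|z_k-x_k^*\|\le6(M+\gamma/\mu)$.*

*Proof.* See Appendix E.

By Theorems 2 and 3, both bounds are optimal among dimension-free guarantees, up to absolute constants. Finally, Assumption 3 cannot be dropped.

**Theorem 5.** *Let $\epsilon=\gamma=0$, and impose only Assumptions 1 and 2. Then the dimension-free minimax error equals $(\kappa-1)\sigma/4$, both for the averaged error and for $\limsup_k\|x_k-x_k^*\|$. It is attained by (4) with $\tau=(L+\mu)/2$ and $\delta=0$.*

*Proof.* See Appendix F.

We do not determine the minimax error in a prescribed small dimension, or the exact pointwise constant under Assumption 3. We also leave open whether Theorem 4(ii) extends to nonquadratic $g$.

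## IV. Illustrative Numerical Values

Take $\mu=\sigma=1$, $\kappa=10^4$ and exact oracles. The entries below are evaluations of the formulas, not simulations.

| Setting | Worst-case averaged error |
|---|---|
| Proximal-gradient method, bound (2) | $4999.5$ |
| Best algorithm, arbitrary known $g_k$ | $2499.75$ |
| Best algorithm under Assumption 3 | between $400$ and $403$ |

For the upper estimate in the last row, the choice $\tau=760$, $c=4/3$, $\delta\downarrow0$ gives $\sqrt F\to402.3\ldots$ For the lower estimate, use the construction of Appendix C with $A_1=400$, $A_2=2$ and $s_1=s_2=0.707$. Conditions (13) can be met because the quantity $J(p)$ in (20) is approximately $200734$, which exceeds $\mu A_1^2+LA_2^2=200000$.

## Appendix

Unless stated otherwise, sums over $i$ run over $i=1,2$. We write $m=\tau+\beta=2\tau-\delta$ and $\omega=\tau\epsilon+\gamma$.

### A. Proof of Lemma 1

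Let $t\in(0,1]$. Compare $z_k$ with $z_k-tZ_k$ in (3) and use the convexity of $h_k$. This gives
$$h_k(z_k)-h_k(x_k^*)\le\tau\langle y_k-z_k,Z_k\rangle+\frac\tau2\Big(t\|Z_k\|^2+\frac{\epsilon_k^2}{t}\Big).$$
Since $-\nabla g_k(x_k^*)\in\partial h_k(x_k^*)$, the left side is at least $-\langle\nabla g_k(x_k^*),Z_k\rangle$. Hence
$$-2\langle S_k,Z_k\rangle\le\tau t\|Z_k\|^2+\tau\epsilon_k^2/t+2\|e_k\|\|Z_k\|.$$
If $\epsilon_k=0$, let $t\downarrow0$; this settles the case $\omega_k=0$. Otherwise take $t=\delta\epsilon_k/\omega_k$, which is at most $\delta/\tau\le1$. Whenever $\omega_k>0$, the inequality $2\|Z_k\|\le\delta\|Z_k\|^2/\omega_k+\omega_k/\delta$ then yields (6). ∎

### B. Proof of Theorem 1

The updates (4) give
$$\begin{aligned}\tau Z_k+S_k&=\tau(x_{k-1}-x_k^*)-\big(\nabla g_k(x_{k-1})-\nabla g_k(x_k^*)\big),\\ \beta Z_k-S_k&=\beta(x_k-x_k^*)+\big(\nabla g_k(x_k)-\nabla g_k(x_k^*)\big).\end{aligned}\tag{9}$$
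Expanding the squares and applying Lemma 1,
$$\|\beta Z_k-S_k\|^2-\|\tau Z_k+S_k\|^2=m\big(-\delta\|Z_k\|^2-2\langle S_k,Z_k\rangle\big)\le m\,\omega_k^2/\delta.\tag{10}$$

We split each point into a flat part and a stiff part:
$$T_1(x)=\frac{Lx-\nabla g(x)}{L-\mu},\qquad T_2(x)=\frac{\nabla g(x)-\mu x}{L-\mu}.$$
Then $T_1+T_2=I$ and $\mu_1T_1+\mu_2T_2=\nabla g$. For $q=\nabla g(x)-\nabla g(x')$, Theorem 2.1.12 of [9] states that
$$(L+\mu)\langle q,x-x'\rangle\ge\|q\|^2+\mu L\|x-x'\|^2.$$
Equivalently, $\langle T_1(x)-T_1(x'),\,T_2(x)-T_2(x')\rangle\ge0$.

Put $a_{k,i}=T_i(x_k)-T_i(x_k^*)$ and $d_{k,i}=T_i(x_k^*)-T_i(x_{k-1}^*)$. The last inequality implies
$$\sum_i\|a_{k,i}\|^2\le\|x_k-x_k^*\|^2,\qquad\sum_i\|d_{k,i}\|^2\le\sigma_k^2.$$
By Assumption 3, the two vectors in (9) equal $\sum_i(\tau-\mu_i)(a_{k-1,i}-d_{k,i})$ and $\sum_i(\beta+\mu_i)a_{k,i}$. In the squared norm of the first, the cross term is nonpositive, because $\mu\le\tau\le L$ and $a_{k-1,i}-d_{k,i}=T_i(x_{k-1})-T_i(x_k^*)$.

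For the second, note that $(\beta+\mu_i)^2/m=w_i+2\mu_i-\delta$. In particular, $(\beta+\mu)(\beta+L)/m\ge c$. Define
$$V_k=\sum_i(w_i+2\mu_i-\delta)\|a_{k,i}\|^2,\qquad W_k=\sum_iw_i\|a_{k-1,i}-d_{k,i}\|^2.$$
Together with (10), we obtain
$$\frac{\|\tau Z_k+S_k\|^2}{m}\le W_k,\qquad V_k+2c\langle a_{k,1},a_{k,2}\rangle\le\frac{\|\beta Z_k-S_k\|^2}{m}\le W_k+\frac{\omega_k^2}{\delta}.\tag{11}$$

For $w\ge0$ and $\eta>0$, Young's inequality gives
$$w\|a-d\|^2\le(w+\eta)\|a\|^2+(w+w^2/\eta)\|d\|^2.\tag{12}$$
Let $U_k=V_k-c\sum_i\|a_{k,i}\|^2\ge0$. Taking $\eta=2\mu_i-\delta-c$ in (12) shows that $W_k\le U_{k-1}+G\sigma_k^2$. Thus (11) gives
$$U_k+c\|x_k-x_k^*\|^2\le U_{k-1}+G\sigma_k^2+\omega_k^2/\delta.$$
Summing, and using $U_0\le(\beta+L)^2\|x_0-x_0^*\|^2/m$, proves (7). By the Cauchy–Schwarz inequality, the upper limit of the averaged error is at most $\sqrt F$. ∎

### C. Proof of Theorem 2

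The parameters of the hard instance come from a convex program whose dual is (5).

**Lemma 2.** *Let $\ell<\Lambda_0$. There are positive numbers $A_1,A_2,s_1,s_2$ and a vector $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ with the following properties. Put*
$$p_i=\sqrt{2A_is_i+s_i^2},\qquad A=\sqrt{A_1^2+A_2^2},\qquad R=\sqrt{A^2+\|\zeta\|^2}.$$
*Then $A>\ell$, $s_1^2+s_2^2<\sigma^2$, and*
$$\sum_i\mu_i(A_i^2-p_i\zeta_i)<\gamma R,\qquad\sum_ip_i\zeta_i+\|\zeta\|^2<\epsilon R.\tag{13}$$

*Proof.* Let $\mathcal D$ be the set of tuples $(X_i,Q_i,N_i,Y,R)$ such that
$$X_i,Q_i>0,\qquad Q_1+Q_2<\sigma^2,\qquad R\ge0,\qquad Y\ge\sum_i\Big(X_i+\frac{N_i^2}{P_i}\Big),$$
where $P_i=2\sqrt{X_iQ_i}+Q_i$. The function $P_i$ is concave, and $N^2/P$ is jointly convex and nonincreasing in $P>0$. Hence $\mathcal D$ is convex.

Let $v^*$ be the supremum of $X_1+X_2$ over $\mathcal D$ subject to $C_1,C_2,C_3\ge0$, where
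$$C_1=\gamma R+\sum_i\mu_i(N_i-X_i),\qquad C_2=\epsilon R-Y+\sum_i(X_i-N_i),\qquad C_3=Y-R^2.$$
These three functions are concave.

To check Slater's condition, take $Q_i=\sigma^2/4$, $R=0$, $X_i=t^2$, $(N_1,N_2)=t(-L-\mu,\,2\mu)$ and the smallest allowed $Y$. Then $C_1=t\mu(L-\mu)+O(t^2)$, $C_2=t(L-\mu)+O(t^2)$ and $C_3>0$. All three are positive for small $t>0$.

We claim that $v^*\ge\Lambda_0^2$. We may assume that $v^*$ is finite. By the Lagrange multiplier theorem, there are $\nu_1,\nu_2,\nu_3\ge0$ such that
$$X_1+X_2+\nu_1C_1+\nu_2C_2+\nu_3C_3\le v^*\quad\text{on }\mathcal D.$$
Taking $R=N_i=0$ and $Y=X_1+X_2\to\infty$ shows that $\nu_1>0$. Letting $N_1\to\infty$ then shows that $\nu_2>0$. We can therefore write $(\nu_1,\nu_2,\nu_3)=(2,2\tau,\delta)/c$ with $c,\tau>0$ and $\delta\ge0$. The inequality becomes
$$c\sum_iX_i+2\omega R-\delta R^2-mY+2\sum_i(\tau-\mu_i)(X_i-N_i)\le cv^*.$$

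Letting $Y\to\infty$ gives $m\ge0$. In fact $m>0$, since the $N_i$ are free and $\tau$ differs from at least one $\mu_i$. Maximizing over $R$, $Y$ and $N_i$ gives
$$\frac{\omega^2}{\delta}+\sum_i\Big[w_i\big(2\sqrt{X_iQ_i}+Q_i\big)-(2\mu_i-\delta-c)X_i\Big]\le cv^*,$$
where $\delta=0$ is possible only if $\omega=0$, and we read $0/0=0$. Boundedness in $X_1$ forces $\delta+c\le2\mu$, with equality only if $w_1=0$.

Taking the supremum over $X_i$ and then over $Q_i$ gives $F\le v^*$. In the two boundary cases just described, $F$ is a limit of its values at admissible triples with the same $\tau$. This proves the claim.

Taking convex combinations with the Slater point, we find a point of $\mathcal D$ with $C_1,C_2,C_3>0$ and $\sqrt{X_1+X_2}>\ell$. Increase $R$ to $\sqrt Y$, which preserves $C_1,C_2>0$. Finally, set
$$A_i=\sqrt{X_i},\qquad s_i=\sqrt{Q_i},\qquad\zeta_i=N_i/\sqrt{P_i},\qquad\zeta_0^2=Y-\sum_i(A_i^2+\zeta_i^2).$$
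Then $C_1>0$ and $C_2>0$ are exactly (13). ∎

The instance is a succession of independent epochs. Each starts with the minimizer at the origin. We describe one epoch, whose main part has $K$ steps.

*Step 1: the trajectory.* Let $\mathbb R^n$ be the orthogonal sum of $d$-dimensional subspaces $E_{i,j}$, where $i\in\{0,1,2\}$ and $1\le j\le K+1$. Let $H$ act as $L$ on every $E_{2,j}$ and as $\mu$ on the other subspaces. Put $g(x)=\frac12\langle x,Hx\rangle$.

Draw independent, uniformly distributed unit vectors $u_{i,j}\in E_{i,j}$. For $i=1,2$, define backwards in time
$$\xi_{i,K}=A_iu_{i,K+1},\qquad\xi_{i,k-1}=\frac{A_i}{A_i+s_i}\,(p_iu_{i,k}+\xi_{i,k}).$$
The vector $\xi_{i,k}$ involves only the $u_{i,j}$ with $j>k$. Since $p_i^2+A_i^2=(A_i+s_i)^2$, induction gives
$$\|\xi_{i,k}\|=A_i,\qquad\|p_iu_{i,k}+\xi_{i,k}-\xi_{i,k-1}\|=s_i.$$

Fix an integer $K_0$ with $\sqrt{s_1^2+s_2^2}+A/K_0\le\sigma$, and take $K>K_0$. Put $\vartheta_k=\min\{1,k/K_0\}$ and $\xi_k=\xi_{1,k}+\xi_{2,k}$. Define
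$$o_k=\sum_{j=1}^k\vartheta_j\sum_ip_iu_{i,j},\qquad x_k^*=o_k+\vartheta_k\xi_k,\qquad\bar z_k=o_k+\vartheta_k\sum_{i=0}^2\zeta_iu_{i,k}.$$
Then $x_0^*=0$. The increment
$$x_k^*-x_{k-1}^*=\vartheta_k\sum_i(p_iu_{i,k}+\xi_{i,k}-\xi_{i,k-1})+(\vartheta_k-\vartheta_{k-1})\xi_{k-1}$$
has norm at most $\sigma$.

For $1\le k\le K$, let $v_k=x_k^*-\bar z_k$. This vector involves only the $u_{i,j}$ with $j\ge k$, and $\|v_k\|=\vartheta_kR$. By (13) and $0<\vartheta_k\le1$,
$$\begin{aligned}\langle Hx_k^*,v_k\rangle&=\vartheta_k^2\sum_i\mu_i(A_i^2-p_i\zeta_i)<\gamma\|v_k\|,\\ -\langle\bar z_k,v_k\rangle&=\vartheta_k^2\Big(\sum_ip_i\zeta_i+\|\zeta\|^2\Big)<\epsilon\|v_k\|.\end{aligned}\tag{14}$$

*Step 2: the functions.* Put $e_k=\gamma v_k/\|v_k\|$ and $g_k=g-\langle e_k,\cdot\rangle$. Then $\tilde\nabla g_k=\nabla g$, so the gradient oracle discloses nothing about the random vectors. Also $\langle\nabla g_k(x_k^*),v_k\rangle<0$ by (14).

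None of the norms and inner products in the next display depends on the random draw. Hence every sufficiently small deterministic $r\in(0,A)$ satisfies, for $1\le k\le K$,
$$\begin{aligned}\langle\nabla g_k(x_k^*),v_k\rangle+r\|\nabla g_k(x_k^*)\|&\le0,\\ -\langle\bar z_k,v_k\rangle+r\big(\|\bar z_k\|+\|v_k\|+r\big)&\le(\epsilon-2r)\|v_k\|.\end{aligned}\tag{15}$$
Let $\mathcal B_k$ be the closed ball with center $\bar z_k$ and radius $r$. Let $h_k$ be the indicator of
$$\mathcal X_k=\mathrm{conv}\big(\mathcal B_k\cup\{x_k^*\}\big).$$
The first line of (15) gives $\langle\nabla g_k(x_k^*),x-x_k^*\rangle\ge0$ on $\mathcal B_k$, and therefore on $\mathcal X_k$. Thus $x_k^*$ is indeed the minimizer of $f_k$.

*Step 3: the proximal oracle.* Given a query $y$, let $\hat z$ be its projection onto $\mathcal B_k$. The oracle returns $\hat z$ if this point satisfies (3) for $h_k$. Otherwise it returns the exact projection onto $\mathcal X_k$. We claim that it returns $\hat z$ whenever
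$$\langle y,v_k\rangle\le r\|y\|.\tag{16}$$

Write $b=\hat z-\bar z_k$, so that $\|b\|\le r$. The formula for the projection onto a ball gives
$$\langle y-\hat z,b\rangle=r\max\{\|y-\bar z_k\|-r,\,0\}\ge r\big(\|y\|-\|\bar z_k\|-r\big).$$
Using (16) and the second line of (15), we get
$$\langle y-\hat z,x_k^*-\hat z\rangle=\langle y-\bar z_k-b,v_k\rangle-\langle y-\hat z,b\rangle\le(\epsilon-2r)\|v_k\|.$$

Any $x\in\mathcal X_k$ has the form $(1-t)x'+tx_k^*$ with $x'\in\mathcal B_k$ and $t\in[0,1]$. Here $\langle y-\hat z,x'-\hat z\rangle\le0$ and $\|x-\hat z-tv_k\|\le2r$. Consequently,
$$\begin{aligned}\|x-y\|^2-\|\hat z-y\|^2&=\|x-\hat z\|^2-2\langle y-\hat z,x-\hat z\rangle\\&\ge t^2\|v_k\|^2-4tr\|v_k\|-2t(\epsilon-2r)\|v_k\|\\&=(t\|v_k\|-\epsilon)^2-\epsilon^2\ \ge\ -\epsilon^2.\end{aligned}$$
This proves the claim, for every choice of $\lambda_k$.

*Step 4: the information available to the algorithm.* Condition on the seed and on all earlier epochs. Consider the *ideal run*, in which the oracle always returns the projection onto $\mathcal B_k$. In that run, $y_k$ depends only on the $u_{i,j}$ with $j<k$, so it is independent of $v_k$. Similarly, $x_k-o_k$ depends only on those with $j\le k$, so it is independent of $\xi_k$.

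If $v$ is a linear combination of the $u_{i,j}$ with fixed coefficients, then $\mathbb E\langle y,v\rangle^2\le\|y\|^2\|v\|^2/d$ for every fixed $y$. Apply Markov's inequality and a union bound. With probability at least $1-\chi$, where $\chi=2KR^2/(r^2d)$, the ideal run satisfies
$$\langle y_k,v_k\rangle\le r\|y_k\|,\qquad\langle x_k-o_k,\xi_k\rangle\le r\|x_k-o_k\|\qquad(1\le k\le K).$$
Call the epoch *good* in that case. By Step 3 and induction on $k$, the actual run then coincides with the ideal run. For $K_0\le k\le K$, it follows that
$$\|x_k-x_k^*\|^2\ge\|x_k-o_k\|^2-2r\|x_k-o_k\|+A^2\ge A^2-r^2.$$

*Step 5: concatenation.* After step $K$, move the minimizer back to the origin along a straight line, with $g_k=g$, $e_k=0$ and $\mathcal X_k=\{x_k^*\}$. Since $\|x_K^*\|^2\le K(p_1^2+p_2^2)+A^2$, this takes a fixed number $K'=O(\sqrt K)$ of steps of length at most $\sigma$. Then begin a new epoch with fresh random vectors in the same subspaces.

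Each epoch is good with conditional probability at least $1-\chi$. By the strong law for bounded martingale differences, the good epochs almost surely have lower density at least $1-\chi$. The lower limit of the averaged error is therefore at least
$$(1-\chi)\,\frac{K-K_0}{K+K'}\,\sqrt{A^2-r^2}.$$
Since $A>\ell$, this exceeds $\ell$ if we choose $K$ large, then $r$ small, and then $d$ large. Averaging over the random instance gives $\mathcal E\ge\ell$. ∎

### D. Proof of Theorem 3

After rescaling the functions, we may assume that $\mu=1$ and $L=\kappa$. For an admissible triple, $c<2$ and $\delta c\le1$. Moreover,
$$G\ge\frac{w_i(w_i+2\mu_i)}{2\mu_i},\qquad w_i\ge\frac{(\tau-\mu_i)^2}{2\tau}.$$
It follows that
$$\sqrt F\ge\frac{|\tau^2-1|}{4\tau}\,\sigma,\qquad\sqrt F\ge\frac{|\kappa^2-\tau^2|}{4\tau\sqrt\kappa}\,\sigma,\qquad\sqrt F\ge\tau\epsilon+\gamma.\tag{17}$$

*(i)* If $\delta>c$, exchanging $\delta$ and $c$ preserves admissibility and does not increase $F$. We may thus assume that $\delta\le c$, so that $\delta<1$. Next,
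$$\partial_\tau w_i=2(\tau-\mu_i)(\tau+\mu_i-\delta)/m^2.$$
Hence lowering $\tau>\kappa$ to $\kappa$ does not increase $F$. If $\epsilon=0$, neither does raising $\tau<1$ to $1$. For general $\epsilon$, (17) shows that $\tau<1$ implies $\sqrt F\ge(\kappa^2-1)\sigma/(4\sqrt\kappa)$. Under either hypothesis, therefore, $\Lambda_0=\Lambda$, and Theorems 1 and 2 apply.

*(ii), lower bound.* If $\tau\le\kappa/2$, then (17) gives
$$\sqrt F\ge\frac{3\kappa^{3/2}\sigma}{16\tau}.\tag{18}$$
For every $\tau$, we have $\sqrt F\ge3\tau\sigma/16$. This follows from (17) if $\tau\ge2$, and from (18) if $\tau\le2$. Together with $\sqrt F\ge\tau\epsilon$, it yields $\sqrt F\ge\frac3{19}\tau(\sigma+\epsilon)$.

If $\tau\le\kappa/2$, multiplying this by (18) gives $F\ge9M^2/304$. If $\tau>\kappa/2$, it gives $\sqrt F\ge\frac3{38}\kappa^{1/4}M\ge\frac{3\sqrt2}{38}M$. In both cases, $\sqrt F\ge M/9$. Also $\sqrt F\ge\gamma$ by (17).

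*(ii), upper bound.* Take $\tau=\tau_*\in[1,\kappa]$, so that $\tau(\sigma+\epsilon)=\kappa^{3/2}\sigma/\tau=M$. For $\delta\le1$ we have $m\ge\tau$, and hence
$$w_1+1\le\tau,\qquad w_2+\kappa\le\kappa^2/\tau,\qquad(w_i+\mu_i)^2\sigma^2/\mu_i\le M^2.\tag{19}$$

Put $\bar R=2M+\gamma$, $\eta=\tau\sigma/\bar R$, $\delta=\omega/\bar R$ and $c=2-\eta-\delta$. If $\omega=0$, take the limit $\delta\downarrow0$. Since $\eta+\delta=(M+\gamma)/\bar R<1$, the triple is regular and $c>1$.

By (19), the term $i=1$ in $G$ is at most $\tau^2/\eta$. The term $i=2$ is at most $M^2/\sigma^2$, because $2\kappa-\delta-c\ge\kappa$. Thus
$$F\le M^2+\tau^2\sigma^2/\eta+\omega^2/\delta=M^2+(M+\gamma)\bar R\le\bar R^2.$$

*(iii)* The choice $\tau=3^{-1/4}\kappa^{3/4}$, $c=4/3$, $\delta\downarrow0$ makes both terms in $G$ asymptotic to $\sqrt3\,\kappa^{3/2}/8$. It gives $F=(3\sqrt3/32+o(1))\kappa^{3/2}\sigma^2$.

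Conversely, consider any admissible triple with $\sqrt F\le2\kappa^{3/4}\sigma$. The bound $\sqrt F\ge3\tau\sigma/16$ and (18) imply that $\tau=\Theta(\kappa^{3/4})$. Hence $w_1w_2\ge(1-o(1))\kappa^2/4$, uniformly over such triples. Bounding the maximum in $G$ from below by a geometric mean gives
$$F\ge\frac{w_1w_2\,\sigma^2}{c\sqrt{2\kappa(2-c)}}\ge\Big(\frac{3\sqrt3}{32}-o(1)\Big)\kappa^{3/2}\sigma^2,$$
because $c\sqrt{2-c}$ is largest at $c=4/3$. ∎

### E. Proof of Theorem 4

Normalize $\mu=1$. The hypotheses give $\tau\ge\sqrt\kappa\ge2$ and $\omega\le M+\gamma$.

*(i)* We use (11) with $\delta=1$ and any $c\in(0,1)$. By (19), $(w_i+\mu_i)/\mu_i\le\tau$. Hence
$$w_i+\frac{\mu_i}2\le\Big(1-\frac1{2\tau}\Big)(w_i+\mu_i)\le\Big(1-\frac1{2\tau}\Big)(w_i+2\mu_i-1).$$
Applying (12) with $\eta=\mu_i/2$, and then (19), gives $W_k\le(1-\frac1{2\tau})V_{k-1}+2M^2$.

Put $B_k=W_k+\omega^2$. Since $V_{k-1}\le B_{k-1}$ by (11), we obtain $\limsup_kB_k\le6\tau(M+\gamma)^2$. The two vectors in (9) add up to $mZ_k$, so (11) also gives $\|Z_k\|\le2\sqrt{B_k/m}$. The claim follows from $m=2\tau-1\ge3\tau/2$.

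*(ii)* Let $H$ be the Hessian of $g$, and put $H'=H-I$ and $|x|^2=\langle x,H'x\rangle$. Let $X,X',Z,Z',U$ denote $x_k,x_{k-1},z_k,z_{k-1},u_k$, respectively, each minus $x_k^*$. Then $S_k=(\tau-1)(Z'-Z)-Z-H'U$, so
$$2\langle S_k,Z\rangle=(\tau-1)\big(\|Z'\|^2-\|Z\|^2-\|Z-Z'\|^2\big)-2\|Z\|^2-2\langle H'U,Z\rangle.$$
Moreover, $X=(1-\theta)X'+\theta Z=U+\theta(Z-Z')$ and $\theta(\kappa-1)=\tau-1$. Therefore
$$\begin{aligned}|X|^2&=2\langle H'U,X\rangle-|U|^2+\theta^2|Z-Z'|^2\\&\le(1-\theta)|X'|^2+2\theta\langle H'U,Z\rangle+\theta(\tau-1)\|Z-Z'\|^2.\end{aligned}$$
Combining these two relations with Lemma 1 for $\delta=1$ gives
$$\Psi_k:=\tau\|Z\|^2+\frac{|X|^2}\theta\le\Big(1-\frac1\tau\Big)\tau\|Z'\|^2+(1-\theta)\frac{|X'|^2}\theta+\omega^2.$$

For $t\in(0,1]$, one has $(1-t)(a+s)^2\le(1-t/2)a^2+2s^2/t$. Use this with $t=1/\tau$ and with $t=\theta$ to replace $x_k^*$ by $x_{k-1}^*$ in $Z'$ and $X'$. Since $\theta\ge1/(\tau+1)$ and $\theta\ge\tau/(2\kappa)$,
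$$\Psi_k-\Big(1-\frac1{2(\tau+1)}\Big)\Psi_{k-1}\le2\tau^2\sigma^2+\frac{2\kappa\sigma^2}{\theta^2}+\omega^2\le11(M+\gamma)^2.$$
Hence $\limsup_k\|z_k-x_k^*\|^2\le22(1+1/\tau)(M+\gamma)^2\le33(M+\gamma)^2$. ∎

### F. Proof of Theorem 5

*Upper bound.* Identities (9) do not use Assumption 3. With $\beta=\tau$ and exact oracles, Lemma 1 gives $\|\tau Z_k-S_k\|\le\|\tau Z_k+S_k\|$. For $\tau=(L+\mu)/2$, the map $\tau I-\nabla g_k$ is $\frac{L-\mu}2$-Lipschitz, and $\tau I+\nabla g_k$ is $(\tau+\mu)$-strongly monotone. Thus
$$\|x_k-x_k^*\|\le\frac{L-\mu}{L+3\mu}\big(\|x_{k-1}-x_{k-1}^*\|+\sigma\big),$$
which gives $\limsup_k\|x_k-x_k^*\|\le(\kappa-1)\sigma/4$.

*Lower bound.* Repeat Steps 1–5 of Appendix C with $g_k(x)=\frac12\langle x,H_kx\rangle$. Here $H_k$ acts as $L$ on $E_{2,k}$ and as $\mu$ elsewhere, and $H_k=\mu I$ during the return phase. These matrices do not depend on the random vectors. The only change is in the first line of (14), which now requires $\mu A^2<\sum_i\mu_ip_i\zeta_i$.

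Take $\zeta_0=0$, and write $p=(p_1,p_2)$ and $D=\mathrm{diag}(\mu,L)$. The second condition in (13) says that $(\zeta_1,\zeta_2)$ lies in the open disc with center $-p/2$ and radius $\|p\|/2$. The supremum of $\sum_i\mu_ip_i\zeta_i$ over this disc is
$$J(p)=\tfrac12\big(\|p\|\,\|Dp\|-\langle p,Dp\rangle\big).\tag{20}$$

Fix $s\in(0,\sigma)$. Let $\nu$ be the unit vector with positive entries and $\nu_2^2=(L+3\mu)/(4(L+\mu))$, and set $(A_i,s_i)=\nu_i(A,s)$. Then $p=\sqrt{2As+s^2}\,\nu$ and $\|D\nu\|=(L+\mu)/2$, so
$$J(p)=\frac{(L-\mu)^2}{8(L+\mu)}\,(2As+s^2).$$
This exceeds $\mu A^2$ exactly when $A<(\kappa-1)s/4$. Letting $s\uparrow\sigma$ proves the lower bound for the averaged error, and hence also for the upper limit of the pointwise error. ∎
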